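\documentclass[letterpaper]{article}
\title{Continuous Time Channels with Interference in Transit:\\ Finite Capacity without an Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Davg}{D_{\text{avg}}}

\begin{document}
\maketitle

\begin{abstract}
Khanna and Sudan \cite{KS11} found that random delays and random noise need not
bound the capacity of a continuous time channel. Ivan, Mitzenmacher, Thaler and
Yuen \cite{IMTY12} added interference, determined when adversarial delays make
the capacity finite, and left random delays open. Every finite capacity result
in these two papers relies on an adversary. We show that independent random
delays can make the capacity finite, with no adversary and no noise, if pulses
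interfere along the way and not only at the receiver.

Each unit of time has $M$ slots, and the channel is a cascade of $n$ identical
hops. A hop delays every pulse independently and may then delete pulses that
share a slot. It causes a loss in a colliding pair with probability $\beta$, and
in a larger collision with at least that probability. For every delay law and
every $n$ such that the total delay has spread $O(M)$ slots, we prove that the
capacity is finite if and only if $1/\beta+G_n=O(n/M)$, where $G_n$ is the
expected number of meetings of two pulses that start together. Among such
cascades, the least average delay compatible with finite capacity is
$\Theta(M\log^2M)$. For a fixed aperiodic delay law of finite variance,
$n=\Theta(M^2)$, and $k$-interference at each hop, the rate is $\Theta(1)$ for
$k=1$, lies between $\Omega(\log\log M)$ and $O(\sqrt{\log M})$ for $k=2$, and
is $\Omega(\log M)$ for $k\ge3$.
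\end{abstract}

\section{Introduction}
\label{sec:intro}
We ask whether randomness in timing can explain why a continuous time channel
carries only finitely many bits per second. Khanna and Sudan \cite{KS11} posed
this question in a model where the sender may cut time into arbitrarily short
slots. They obtained finite capacity only with the help of an adversary. With
independent exponential delays and a small amount of random noise, finer slots
give unbounded rates. Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY12} then
showed that interference between pulses in the same slot makes adversarial
delays much more damaging. They asked what interference does when the delays are
random.

The answer depends on where the interference happens. Pulses in a wire or a
chain of repeaters pick up their delays gradually, and they can collide anywhere
along the way. We therefore pass the signal through $n$ copies of a channel with
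independent random delays and interference. The case $n=1$ is the channel of
\cite{IMTY12} with independent delays.

Our main theorem says exactly which cascades have finite capacity, provided the
\emph{jitter}, or spread of the total delay, is $O(1)$ units of time. It places
no other condition on the delay law. It allows any interference rule that only
deletes colliding pulses and is at least as likely to act on a large collision
as on a pair.

Three conclusions stand out. First, finite capacity occurs in very simple media.
One example is a chain of $M^2$ {\sf OR} channels, each of which delays each
pulse by zero or one slot according to a fair coin. The same total delay applied
in a single hop leaves the capacity infinite. (With correlated delays one could
force finite capacity by imitating the batching adversary of \cite{IMTY12}. Here
all delays are independent.) Second, what decides the matter is the fate of
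\emph{two} colliding pulses. In the example, a loss with probability $1/M$ per
collision is enough, whereas no rule that spares pairs gives finite capacity.
Third, finite capacity with bounded jitter requires latency. The average delay
must grow like $\log^2M$ units of time, and for a suitable delay law this is
enough.

\medskip
\noindent\textbf{Related Work.}
The classical account of finite capacity assumes a band limit together with
noise \cite{Shannon49}. The closest works to ours are \cite{KS11,IMTY12}, which
assume no band limit. From them we take the model of time, the notion of
$k$-interference, and the idea of protecting block-by-block pulse counts with an
outer code. Timing channels with random delays have also been studied for queues
\cite{AV96} and for identical particles that do not interact \cite{RM16}.

The pulses in an {\sf OR} cascade are coalescing random walks. Arratia
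\cite{Arratia79} showed that coalescing Brownian motions started from every
point of the line become locally finite at once, and Evans, Morris and Sen
\cite{EMS13} proved the same for stable processes of index above one. This is
the phenomenon behind our finite regime. Bramson and Griffeath \cite{BG80} found
the density of coalescing simple random walks, and we borrow their scheme of
reducing the density in rounds. Hermon, Li, Yao and Zhang \cite{HLYZ22}
determined the density up to a constant factor for transitive chains with
symmetric rates and certain coalescence. In high dimension, van den Berg and
Kesten \cite{BK00} treated coalescence with probability less than one, and
Stephenson \cite{Stephenson01} treated reactions that need three or more
particles. Our Lemma~\ref{lem:density} is an upper bound of the kind in
\cite{HLYZ22}. We prove it by a direct second moment argument, which is uniform
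over all delay laws, symmetric or not, and all loss probabilities. The order
$\sqrt{\log n/n}$ that appears for $k=2$ is familiar from the physics of
three-body reactions \cite{Lee94}. We know of no earlier work on the capacity of
these particle systems as channels.

\section{Model and Summary of Results}
\noindent\textit{Modeling Time.} As in \cite{KS11,IMTY12}, a message lasts $T$
units of time and each unit has $M$ slots. A codeword is a string in
$\{0,1\}^{MT}$, and we call its 1s \emph{pulses}. All channel parameters may
depend on $M$, and asymptotic notation refers to $M\to\infty$ unless we say
otherwise. Logarithms are binary. The letter $c$ denotes a positive constant
that may change from line to line.

\medskip\noindent\textit{Modeling Delays.} There are $n\ge1$ hops. At each hop,
each pulse is delayed by an independent sample from a law $\mu$ on $\Z^{\ge0}$.
Let $p_s$ be the law of the sum of $s$ such delays. The \emph{average delay}
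$\Davg$ is the mean of $p_n$. The \emph{jitter} $D\ge1$ is the number of slots
in a shortest interval to which $p_n$ gives mass at least $0.9$. The delays of
\cite{KS11} have $D=\Theta(M)$.

\medskip\noindent\textit{Modeling Interference.} If a hop brings $m$ pulses into
one slot, a random number of them between $0$ and $m$ survive. The law of this
number depends only on $m$, and is sampled independently for each slot and hop.
Let $\beta_m$ be the probability that fewer than $m$ survive. We assume
throughout that
\[
\beta_1=0\qquad\text{and}\qquad \beta_m\ge\beta:=\beta_2\quad\text{for all }m\ge2 .
\]
Under \emph{$k$-interference}, exactly $\min\{m,k\}$ pulses survive. Thus
$\beta=1$ for the {\sf OR} rule $k=1$, and $\beta=0$ for $k\ge2$. Addition
modulo two, and the rule that destroys all colliding pulses, also have
$\beta=1$. Survivors in the same slot receive independent delays at the next
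hop; Section~\ref{sec:fused} considers the alternative.

\medskip\noindent\textit{Rate and Capacity.} The receiver sees the numbers
$Y_1,\dots,Y_{MT}$ of pulses in the first $MT$ slots after the last hop. Let
$R(M)$ be the supremum of the rates, in bits per unit of time, achievable with
average error probability tending to zero as $T\to\infty$. The \emph{capacity}
is $\limsup_{M\to\infty}R(M)$.

\medskip\noindent\textit{Coins and Free Paths.} Give each slot at each hop an
independent \emph{coin} $U$, uniform on $[0,1)$. We realize the number of
survivors as its $U$-quantile $\varphi(m,U)$, so that $\varphi(m,U)<m$ exactly
when $U<\beta_m$. The survivors are a uniformly random subset of that size. We
may also draw all the delays of a pulse in advance. This defines its \emph{free
path}, which continues even after the pulse is lost. Free paths are independent
of one another and of the coins.

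\medskip\noindent\textit{Collision Counts.} Two free paths that start together
share a slot after $s$ hops with probability $r_s=\sum_xp_s(x)^2$. Define
\[
G_n=\sum_{s=0}^{n-1}r_s,\qquad
G^{(3)}_n=\sum_{s=0}^{n-1}\sum_xp_s(x)^3,\qquad
\rho=\min\left\{1,\ \frac{1/\beta+G_n}{n}\right\},
\]
with $\rho=1$ if $\beta=0$. For independent $\Delta,\Delta'\sim\mu$, let
$\psi(\theta)=1-|\E e^{i\theta\Delta}|^2=\E[1-\cos\theta(\Delta-\Delta')]$.
By Parseval's identity, $r_s=\frac1\pi\int_0^\pi(1-\psi)^s\,d\theta$, so $r_s$
is nonincreasing. Since $\sum_{s<n}(1-\psi)^s$ lies between $n/(1+n\psi)$ and
$2n/(1+n\psi)$,
\begin{equation}\label{eq:fourier}
\frac1\pi\int_0^\pi\frac{d\theta}{1+n\psi(\theta)}\ \le\ \frac{G_n}{n}\ \le\
\frac2\pi\int_0^\pi\frac{d\theta}{1+n\psi(\theta)} .
\end{equation}

\subsection{Summary of Results}
Theorem~\ref{thm:main} shows that a cascade with $D=O(M)$ has finite capacity if
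and only if $M\rho=O(1)$. In particular, with this jitter the capacity is
infinite whenever $n=1$ or $\beta=0$. Theorem~\ref{thm:avg} places the threshold
for the average delay, among cascades with $D=O(M)$, at $\Theta(M\log^2M)$.

Section~\ref{sec:ext} works out the criterion for fixed delay laws and separates
the cases $k=1$, $k=2$ and $k\ge3$. It also treats fair-coin delays when
colliding pulses fuse into one symbol. There we find the rate up to a constant
factor, and asymptotically exactly when $k$ and the jitter are both large. The
resulting threshold has the same order as that of the max-bounded adversary of
\cite{IMTY12}.

\section{Jitter-Bounded Cascade Channel}
We begin with the general criterion.

\begin{theorem}\label{thm:main}
Every cascade satisfies $R(M)\le640\,M\rho$. If $D=O(M)$, then also
\[
R(M)=\Omega\big(\min\{\log(2+M\rho),\ \log\log M\}\big).
\]
Hence, when $D=O(M)$, the capacity is finite if $1/\beta+G_n=O(n/M)$ and is
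infinite otherwise.
\end{theorem}

The proof occupies the rest of this section, in which the constants $c$ are
absolute.

\medskip
\noindent\textbf{Infinite capacity regime.} The sender will signal with the
number of pulses in each block of $L$ slots, and will keep the pulses sparse
enough that few are lost. The first lemma is what makes triple collisions rare,
whatever the delay law.

\begin{lemma}\label{lem:spread}
For every integer $L\ge D$, we have $G_n/n\ge c/L$ and
$G^{(3)}_n/n\ge c(\log L)/L^2$.
\end{lemma}
\begin{proof}
Let $|\theta|\le1/L$. By the definition of $D$, the characteristic function of
$p_n$ at $\theta$ has modulus at least $0.9\cos(1/2)-0.1>0.68$. So
$(1-\psi(\theta))^n>1/e$, which implies $\psi(\theta)\le1/n$. It also gives
$G_n/n\ge r_n\ge1/(\pi eL)$.

For integers $j$ we have $1-\cos jx\le j^2(1-\cos x)$, so $\psi(\theta)\le j^2/n$
whenever $|\theta|\le j/L$. For $1\le s\le n/2$, take
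$j=\lfloor\sqrt{n/(2s)}\rfloor$. Then $(1-\psi)^s\ge1/2$ on $|\theta|\le j/L$.
Using $r_s\ge r_n$ for the remaining $s$, we get
\[
r_s\ge c\min\{1,\ \sqrt{n/s}\,/L\}\qquad(1\le s\le n).
\]
By Cauchy--Schwarz, $\sum_xp_s(x)^3\ge r_s^2$, so
$G_n^{(3)}\ge\sum_{s=1}^nr_s^2$. If $n\ge L$, the terms with $n/L\le s\le n$
contribute at least $c(n/L^2)\log L$. If $n<L$, the bound $G^{(3)}_n\ge1$
suffices.
\end{proof}

Put a pulse in each slot of $\Z$ independently with probability $q$. Call a
pulse \emph{endangered} if, at some hop, its free path is in a slot that holds
$m$ free paths and has coin $U<\max_{j\le m}\beta_j$. If we transmit any subset
of these pulses, only endangered ones can be lost. Let $\lambda(q)$ be the
probability that the pulse in slot $0$ is endangered, given that it is present.

\begin{lemma}\label{lem:danger}
$\lambda(q)\le4q/\rho+2q^2n/G_n^{(3)}$.
\end{lemma}
\begin{proof}
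Say that two free paths \emph{clash} if they share a slot whose coin is below
$\beta$. An endangered pulse either clashes with another pulse or shares a slot
with two others.

Extend the paths and coins to $2n$ hops. Consider independent paths from $0$ and
from $y$. At each hop, the probabilities that they share a slot sum to $1$ over
$y\in\Z$. So their expected numbers of clashes sum to $2n\beta$. Given a first
clash at some hop $s\le n$, the expected number of clashes in hops
$s,\dots,s+n-1$ is $1+\beta(G_n-1)\ge(1+\beta G_n)/2$. Therefore
\[
\sum_y\Pr[\text{the paths from $0$ and $y$ clash by hop $n$}]
\le\frac{4n\beta}{1+\beta G_n}\le\frac4\rho .
\]
In the same way, for independent paths from $0$, $y$ and $z$, the expected
numbers of triple meetings sum to $2n$ over $(y,z)$. Given one by hop $n$, at
least $G_n^{(3)}$ are expected. So the probabilities of a triple meeting by hop
$n$ sum to at most $2n/G_n^{(3)}$. A union bound finishes the proof.
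\end{proof}

\begin{lemma}\label{lem:code}
Let $L\ge10D$ be an integer and let $1\le A\le L$. If
$\lambda(A/L)\le A^{-1/2}$, then
$R(M)\ge\frac ML\left(\frac38\log A-6\right)$.
\end{lemma}
\begin{proof}
Choose $a\ge0$ so that $p_n$ gives mass at least $0.9$ to $[a,a+D-1]$. Let
$B=\lfloor(MT-a)/L\rfloor$, and cut the first $BL$ slots into blocks
$I_1,\dots,I_B$ of length $L$. Let $V_i$, $i\in\Z$, be independent and uniform on
$[0,1)$. To send $v\in[0,A]^B$, put a pulse in slot $i\in I_b$ if $V_i<v_b/L$.
Let $Z_b$ be the number of pulses received in $I_b+a$, and let $F_b$ be the
number of transmitted pulses whose free paths end there.

We have $\E F=Pv$, where $P_{b'b}$ is the probability that a free path from a
uniform slot of $I_b$ ends in $I_{b'}+a$. The columns of $P$ sum to at most $1$,
and its diagonal entries are at least $0.9(1-D/L)\ge0.81$. Hence
$\|Pw\|_1\ge\|w\|_1/2$ for every real vector $w$.

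Each $F_b$ is a sum of independent indicators with total mean at most $A$, so
$\E\|F-Pv\|_1\le B\sqrt A$. Changing $V_i$ and the free path from slot $i$
changes this norm by at most $2$. By the bounded differences inequality, the
norm exceeds $2B\sqrt A$ with probability at most $e^{-BA/(2L)}$.

Next, $\|Z-F\|_1$ is at most the number of endangered pulses that start in
$[1,BL]$ in the configuration $\{i\in\Z:V_i<A/L\}$. This number does not depend
on $v$. Being an endangered pulse is a translation-equivariant function of an
i.i.d.\ family. So by the ergodic theorem the number is at most $2B\sqrt A$ with
probability tending to $1$ as $T\to\infty$. Thus $\|Z-Pv\|_1\le4B\sqrt A$ with
probability tending to $1$, uniformly in $v$.

Use as an alphabet the $Q>\sqrt A/80$ multiples of $80\sqrt A$ in $[0,A]$. The
greedy construction gives a code of length $B$ with Hamming distance at least
$B/4$ and at least $Q^{3B/4}2^{-B}$ words. Distinct words satisfy
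$\|Pv-Pv'\|_1\ge10B\sqrt A$. The receiver can therefore decode by minimizing
$\|Z-Pv\|_1$. The code carries at least $\frac38\log A-6$ bits per block. Fixing
good values of the $V_i$ for each message makes the encoder deterministic.
\end{proof}

Now let $L\ge C_0D$ be an integer, where $C_0$ is a large absolute integer
constant, and set
\[
\Lambda=\min\Big\{L\rho,\ L\sqrt{G_n^{(3)}/n}\Big\}\le L .
\]
By Lemma~\ref{lem:spread}, the first entry is at least $cL/D$ and the second is
at least $c\sqrt{\log L}$. So $\Lambda\ge2^{64}$ if $C_0$ is large enough. For
$A=\sqrt\Lambda$, Lemma~\ref{lem:danger} gives
$\lambda(A/L)\le4A/\Lambda+2A^2/\Lambda^2\le6/A\le A^{-1/2}$. By
Lemma~\ref{lem:code},
\begin{equation}\label{eq:lower}
R(M)\ \ge\ \frac{3M}{32L}\log\Lambda\ \ge\ \frac{cM}{L}\min\{\log(2+L\rho),\ \log\log L\}.
\end{equation}
Taking $L=C_0\max\{M,D\}$ proves the lower bound of the theorem.

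\medskip
\noindent\textbf{Finite capacity regime.} We first show that the rate is at most
the number of pulses that can get through. In particular, the exact arrival time
of a pulse does not supply an extra $\log M$ bits.

\begin{lemma}\label{lem:info}
Let $\varphi^*(m,u)$ be nondecreasing in $m$, with
$\varphi(m,u)\le\varphi^*(m,u)\le m$. Start with one pulse in every slot of
$\Z$ and use the rule $\varphi^*$. Let $d_t$ be the expected number of pulses per
slot after $t$ hops. Then $R(M)\le Md_n$.
\end{lemma}
\begin{proof}
In this proof we attach the delays to slots. Each slot at each hop gets an
infinite list of independent samples from $\mu$, and if it holds $m$ pulses they
use the first $m$ entries. This does not change the law of the channel. Let
$\omega$ consist of all lists and coins, and let $Y^*$ be the final
configuration of the system in the statement. It is a function of $\omega$.

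Induction on the hops shows that $Y_i\le Y_i^*$ for all $i$, for every codeword
simultaneously. The message is independent of $\omega$, so
\[
I(\text{message};Y)\le H(Y\mid\omega)\le\sum_{i=1}^{MT}\E\log(1+Y_i^*)\le MTd_n .
\]
Fano's inequality gives the claim.
\end{proof}

Since $R(M)\le M$, we may assume $\beta>0$. Let $\varphi^*$ be the rule that
deletes exactly one pulse if $m\ge2$ and $U<\beta$, and none otherwise. It is
nondecreasing in $m$, and it dominates $\varphi$ because $\beta_m\ge\beta$. The
following bound is all that remains.

\begin{lemma}\label{lem:density}
For this rule, $d_n\le640\,(1/\beta+G_n)/n$.
\end{lemma}
\begin{proof}
The sequence $d_t$ is nonincreasing, with $d_0=1$. We claim that
\begin{equation}\label{eq:round}
s\,d_t\ge4(1/\beta+G_s)\quad\Longrightarrow\quad d_{t+s}\le\tfrac{127}{128}\,d_t .
\end{equation}
Write $d=d_t$ and $\delta=d_t-d_{t+s}$, and let $\xi$ be the configuration after
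$t$ hops. Give each pulse $a$ of $\xi$ a free path $X^a_1,\dots,X^a_s$ for the
next $s$ hops. Let $F_j(x)$ be the number of these paths in slot $x$ at step
$j$, and put
\[
u_j(x)=\E[F_j(x)\mid\xi]=(p_j*\xi)(x),\qquad
h_j(x)=\min\{1,\ d/u_j(x)\},\qquad
W_a=\sum_{j=1}^sh_j(X_j^a)\big(F_j(X_j^a)-1\big).
\]
Thus $W_a$ counts the meetings of $a$, with a discount in crowded regions. The
discount lets us bound $\E W_a^2$ however clustered $\xi$ may be. We omit the
argument $x$ when it is $0$, and note that $\E u_j=d$. For a quantity $f_a$
attached to pulses, let $\langle f\rangle$ be the expected sum of $f_a$ over the
pulses of $\xi$ in slot $0$. By translation invariance, the same value results
from summing over the pulses with $X_j^a=0$, for any fixed $j$.

\smallskip\noindent\emph{First moment.} We have
$\langle W\rangle=\sum_j\E[h_jF_j(F_j-1)]$ and
\[
\E[F_j(F_j-1)\mid\xi]=u_j^2-\sum_x\xi(x)p_j(-x)^2 .
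\]
The last sum has mean $dr_j$. Also
$h_ju_j^2=u_j\min\{u_j,d\}\ge du_j-d^2/4$. Hence
\[
\langle W\rangle\ge\tfrac34sd^2-dG_s\ge\tfrac12sd^2 .
\]

\smallskip\noindent\emph{Second moment.} Write $W_a=\sum_{b\ne a}W_{ab}$, where
$W_{ab}=\sum_jh_j(X_j^a)\mathbf 1\{X_j^b=X_j^a\}$. Given $\xi$ and the path
$X^a$, the $W_{ab}$ are independent, and their means sum to at most
$\sum_jh_j(X^a_j)u_j(X^a_j)\le sd$. Two paths that meet at step $j$ meet again
at step $j'\ge j$ with probability $r_{j'-j}$. Since the weights are at most
$1$, this gives $\E[W_{ab}^2\mid\xi]\le2G_s\E[W_{ab}\mid\xi]$. So
$\E[W_a^2\mid\xi]\le(sd)^2+2G_ssd\le2(sd)^2$, and
\[
\langle W^2\rangle\le2s^2d^3 .
\]

\smallskip\noindent\emph{From meetings to losses.} Let $m_j\le F_j$ be the
number of pulses that reach slot $0$ at step $j$ without having been lost. Let
$\chi_a$ indicate that $a$ is lost during the $s$ steps. Then
\[
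\delta=\langle\chi\rangle=\beta\sum_{j=1}^s\Pr[m_j\ge2].
\]
When two free paths meet, either both pulses are still present or one has
already been lost. Therefore
\begin{equation}\label{eq:split}
\langle W\rangle\le\sum_j\E[h_jm_j(m_j-1)]+2\langle\chi W\rangle .
\end{equation}
Given $\xi$, the count $F_j$ is a sum of independent indicators, so its $i$th
factorial moment is at most $u_j^i$. It follows that
\[
\E[h_j^2F_j^2(F_j-1)^2]\le\E[h_j^2(u_j^4+4u_j^3+2u_j^2)]
\le d^2\,\E[u_j^2+4u_j+2]\le8d^2 .
\]
The last step uses $\E u_j^2\le2$. To see this, dominate $\xi$ by the
configuration $\xi^0_t$ of the system with no losses. Then
$u_j\le\E[\xi^0_{t+j}(0)\mid\xi_t^0]$. The count $\xi^0_{t+j}(0)$ is a sum of
independent indicators with total mean $1$, so its second moment is at most $2$.

Applying Cauchy--Schwarz to both terms of \eqref{eq:split} now yields
\[
\tfrac12sd^2\le\sqrt{8sd^2\cdot\delta/\beta}+2\sqrt{2s^2d^3\cdot\delta}.
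\]
One of the two terms on the right is at least $sd^2/4$. If it is the first, then
$\delta\ge\beta sd^2/128\ge d/32$. If it is the second, then $\delta\ge d/128$.
This proves \eqref{eq:round}.

\smallskip\noindent\emph{Iteration.} Let $\Gamma=1/\beta+G_n$, and suppose that
$d_n>640\Gamma/n$. Put $t_0=0$ and $t_{i+1}=t_i+\lceil4\Gamma/d_{t_i}\rceil$.
Suppose $t_i\le n$. For each $l\le i$, the round starting at $t_l$ has length at
most $5\Gamma/d_{t_l}\le n$, so \eqref{eq:round} applies to it. Summing a
geometric series,
\[
t_{i+1}\le5\Gamma\sum_{l\le i}\frac1{d_{t_l}}\le\frac{640\,\Gamma}{d_{t_i}}
\le\frac{640\,\Gamma}{d_n}<n .
\]
So the strictly increasing integers $t_i$ all stay below $n$, a contradiction.
\end{proof}

Lemmas~\ref{lem:info} and~\ref{lem:density} give $R(M)\le640M\rho$, which
completes the proof of Theorem~\ref{thm:main}.

\section{Average-Bounded Cascade Channel}
An adversary needs average delay $\Theta(\sqrt M)$ to make the capacity of the
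{\sf OR} channel finite \cite{IMTY12}. We now find the corresponding threshold
for independent random delays with bounded jitter.

\begin{theorem}\label{thm:avg}
A cascade with $D=O(M)$ has infinite capacity unless $\Davg=\Omega(M\log^2M)$.
Conversely, there is an {\sf OR} cascade with $n=M$, $D=O(M)$ and
$\Davg=O(M\log^2M)$ whose capacity is finite.
\end{theorem}
\begin{proof}
\textbf{Infinite capacity regime.} For integers $j$, Fej\'er's identity says
$\frac1\pi\int_0^\pi\frac{1-\cos j\theta}{1-\cos\theta}\,d\theta=|j|$. Average it
over $j=\Delta-\Delta'$, and use $1-\cos\theta\le\theta^2/2$ and
$\E|\Delta-\Delta'|\le2\E\Delta$. This gives
$\int_0^\pi n\psi(\theta)\theta^{-2}d\theta\le\pi\Davg$. By Cauchy--Schwarz and
\eqref{eq:fourier},
\[
(\ln M)^2=\left(\int_{1/M}^1\frac{d\theta}\theta\right)^2
\le\int_{1/M}^1\frac{1+n\psi}{\theta^2}\,d\theta\ \int_{1/M}^1\frac{d\theta}{1+n\psi}
\le(M+\pi\Davg)\,\frac{\pi G_n}n .
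\]
If the capacity is finite, then $G_n/n=O(1/M)$ by Theorem~\ref{thm:main}, and so
$\Davg=\Omega(M\log^2M)$.

\medskip\noindent\textbf{Finite capacity regime.} Let $\ell$ be the power of two
in $[\log M,2\log M)$, and let $J$ be the largest power of two that is at most
$M/\ell$. For large $M$ we have $2\le\ell\le J$. Define $\mu$ as a mixture. For
each $w\in\{\ell,2\ell,4\ell,\dots,J\}$, with probability $\ell/(2w)$ the delay
is uniform on $\{0,\dots,w-1\}$. With the remaining probability it is $0$. Then
$\E\Delta=O(\ell\log J)=O(\log^2M)$ and $\E\Delta^2\le\ell J\le M$. With $n=M$
we get $\Davg=O(M\log^2M)$, and $D=O(M)$ by Chebyshev's inequality.

Keeping one component of the mixture shows that, for $0<\theta\le\pi$ and each
such $w$,
\[
\psi(\theta)\ge1-|\E e^{i\theta\Delta}|
\ge\frac{\ell}{2w}\left(1-\frac{|\sin(w\theta/2)|}{w\sin(\theta/2)}\right)
\ge\frac{c\,\ell}{w}\min\{1,w^2\theta^2\}.
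\]
For $\theta\le1/J$, take $w=J$ to get $\psi\ge cM\theta^2$. For
$1/J\le\theta\le1/\ell$, take $w\in[1/\theta,2/\theta)$ to get
$\psi\ge c\ell\theta$. For $\theta\ge1/\ell$, take $w=\ell$ to get $\psi\ge c$.
The three ranges contribute $O(1/M)$, $O((\log J)/(M\ell))$ and $O(1/M)$ to the
integral in \eqref{eq:fourier}. Hence $G_n/n=O(1/M)$. As $\beta=1$ and $n=M$,
Theorem~\ref{thm:main} gives $R(M)=O(1)$.
\end{proof}

By Markov's inequality, $\Davg=O(M)$ implies $D=O(M)$. So an average delay of
$O(1)$ units of time leaves the capacity infinite, however many identical hops
it is divided into.

\section{Extensions and Alternative Models}
\label{sec:ext}

\subsection{Heavy Tails and Weak Interference}
Let $\mu$ be independent of $M$ and \emph{aperiodic}, meaning that the
differences of its support points have greatest common divisor $1$. Suppose that
a sum of $s$ delays, centered at $b_s$ and divided by $a_s$, converges in law to
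a stable density $f$ of index $\alpha\in(0,2]$. Then $a_s$ is regularly varying
of index $1/\alpha$, and Gnedenko's local limit theorem
\cite[Theorem 4.2.1]{IL71} states that
\begin{equation}\label{eq:llt}
\sup_x\big|a_sp_s(x)-f((x-b_s)/a_s)\big|\to0\qquad(s\to\infty).
\end{equation}
If $\mu$ has finite variance, then $f$ is Gaussian and $a_s=\Theta(\sqrt s)$. In
this subsection and the next, constants may depend on $\mu$.

\begin{theorem}\label{thm:stable}
Fix such a law $\mu$, and choose $n$ so that $a_n=\Theta(M)$. The capacity is
finite if and only if $\alpha>1$ and $\beta=\Omega(M/n)$. In particular, if $\mu$
has finite variance and $n=\Theta(M^2)$, it is finite if and only if
$\beta=\Omega(1/M)$.
\end{theorem}
\begin{proof}
Convergence in law gives $D=O(M)$, and \eqref{eq:llt} gives $r_s=\Theta(1/a_s)$.
By Karamata's theorem, $\frac{a_n}n\sum_{s=1}^n1/a_s$ tends to
$\int_0^1x^{-1/\alpha}dx$, which is finite exactly when $\alpha>1$. So
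$G_n=O(n/M)$ exactly when $\alpha>1$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Collision Resolution Matters}
Against the adversaries of \cite{IMTY12}, the thresholds for all constant $k$
have the same order. In a cascade there are three different behaviors.

\begin{theorem}\label{thm:k}
Fix an aperiodic law $\mu$ of finite variance, let $n=\Theta(M^2)$, and use
$k$-interference at every hop. If $k=1$, then $R(M)=\Theta(1)$. If $k=2$, then
$R(M)=\Omega(\log\log M)$ and $R(M)=O(\sqrt{\log M})$. If $k\ge3$, then
$R(M)=\Omega(\log M)$.
\end{theorem}
\begin{proof}
The case $k=1$ and the lower bound for $k=2$ follow from
Theorems~\ref{thm:main} and~\ref{thm:stable}. For $k\ge3$, an endangered pulse
must share a slot with three others, so $\lambda(q)\le nq^3$. Apply
Lemma~\ref{lem:code} with $L=10\max\{M,D\}$ and $A=M^{1/4}$, for which
$\lambda(A/L)=O(M^{-1/4})$.

For the upper bound when $k=2$, use Lemma~\ref{lem:info} with
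$\varphi^*(m,u)=\min\{m,2\}$. We bound $d_n$ by the grouping argument of
\cite{BG80}, with triples in place of pairs. Let $w_0\ge4$ be a large constant.
After $t$ hops, cut $\Z$ into cells of $w=\lceil w_0/d_t\rceil$ slots. Group the
pulses of each cell into disjoint triples, leaving out at most two. The expected
number of triples per cell is at least $(wd_t-2)/3\ge wd_t/6$.

Fix a triple, and count the steps in $(w^2,2w^2]$ at which its three free paths
share a slot. By \eqref{eq:llt}, at each such step there are $w$ slots that each
of the three paths occupies with probability at least $c/w$. So the expected
count is at least a positive constant. Given that the count is nonzero, its
expectation is at most $G^{(3)}_{w^2}=O(\log w)$, because
$\max_xp_s(x)=O(s^{-1/2})$. The three paths therefore meet with probability at
least $c/\log w$. If they do, one of the three pulses is lost by the end of that
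hop. Hence
\[
d_{t+2w^2}\le(1-c/\log w)\,d_t .
\]
So the density falls from $2^{-i}$ to $2^{-i-1}$ within $O((i+1)4^i)$ hops.
Summing over $i$ gives $d_n=O(\sqrt{(\log n)/n})$, and thus
$R(M)\le Md_n=O(\sqrt{\log M})$.
\end{proof}

\subsection{Fusing Pulses}
\label{sec:fused}
Suppose now that colliding pulses fuse into a single symbol. Each hop delays the
whole content of each slot by one independent sample from $\mu$. Values that
land in the same slot are added and capped at $k$. Call this the \emph{fused}
cascade. Capping at every hop gives the same output as capping once at the end.
So this is precisely the $k$-interference channel of \cite{IMTY12}, with a random
delay function given by coalescing walks.

\begin{theorem}\label{thm:fused}
In the fused cascade, let $\mu$ be uniform on $\{0,1\}$. Let $\sigma=\sqrt n/2$
be the standard deviation of the total delay, and let $K=\min\{k,\sigma\}$. Then
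$R(M)=\Theta\big(\frac M\sigma\log(2+K)\big)$ with absolute constants, and
\[
R(M)=(1+o(1))\,\frac{M\log K}{\sigma\sqrt\pi}\qquad\text{as }K\to\infty .
\]
In particular, the capacity is finite if and only if
$\sigma=\Omega\big(M\log(1+\min\{k,M\})\big)$.
\end{theorem}

Up to constants, this is the threshold of \cite[Theorem 3.1]{IMTY12} with
$\sigma$ in place of the maximum delay.

\begin{proof}
Follow the path from every slot of $\Z$, whether or not it holds a pulse. Paths
cannot cross without merging. So the slots that arrive together form intervals,
which we call \emph{clusters}. Let $g(w)$ be the probability that slots $0$ and
$w\ge1$ lie in different clusters. Until it hits zero, the gap between their
paths is a symmetric walk with steps in $\{-1,0,1\}$. By reflection,
$g(w)=\Pr[-w<S\le w]$, where $S$ is the difference of two independent
$\mathrm{Bin}(n,1/2)$ variables. Put $\gamma=1/(\sigma\sqrt\pi)$. The number of
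clusters per slot is $g(1)=\Theta(\gamma)$. By the de Moivre--Laplace theorem,
for small $\varepsilon>0$ and $\sigma\to\infty$,
\begin{equation}\label{eq:g}
g(1)=(1+o(1))\gamma,\qquad
g(w)=(1+O(\varepsilon^2)+o(1))\,w\gamma\quad(1\le w\le\varepsilon\sigma).
\end{equation}

\medskip\noindent\textbf{Lower bound.} A receiver who only records which slots
are nonzero sees the {\sf OR} cascade. So \eqref{eq:lower} with
$L=C_0D=O(\sigma)$ gives $R(M)=\Omega(M/\sigma)$. It remains to treat large $K$.

Fix a small $\varepsilon$, and set $w=\lfloor\varepsilon\sigma\rfloor$,
$Q=\lfloor\varepsilon^3K\rfloor$ and $B=\lfloor(MT-n)/w\rfloor-1$. Call
$[jw,jw+Q)$ the $j$th \emph{window}. A codeword is given by independent uniform
numbers $v_1,\dots,v_B\in\{1,\dots,Q\}$, and has pulses in the first $v_j$ slots
of window $j$. Codewords are drawn independently.

Call a cluster \emph{good} if it meets between $1$ and $\varepsilon^{-3}$
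windows and contains each of them entirely. A good cluster delivers the exact
sum of a run of consecutive $v_j$, since that sum is at most $k$. There are
$g(w)/w$ clusters per slot that contain the first slot of some window. Of these,
at most $2g(Q)/w$ per slot contain only part of some window, since each divided
window accounts for at most two of them. At most $\varepsilon^3/w$ per slot
contain more than $\varepsilon^{-3}$ windows. By \eqref{eq:g}, both bounds are
$O(\varepsilon^2\gamma)$. The ergodic theorem now shows that, with probability
tending to $1$ as $T\to\infty$, the windows $1,\dots,B$ yield at least
\[
N=(1-O(\varepsilon^2)-o(1))\,\gamma wB
\]
good clusters, where $N$ is a fixed integer and $o(1)$ refers to $K\to\infty$.
It also shows that at most $B$ nonzero values are received, since $g(1)w<1$.

The decoder accepts a codeword if some $N$ of the nonzero received values equal,
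in order, the sums of $N$ disjoint runs of consecutive $v_j$. On the event just
described it accepts the transmitted codeword. There are at most $2^B$ choices
of values and $3^B$ choices of runs. Any other codeword fits a given choice with
probability at most $Q^{-N}$. So we may use $\lfloor Q^N7^{-B}\rfloor$
codewords, and
\[
R(M)/M\ \ge\ (1-O(\varepsilon^2)-o(1))\,\gamma\log Q-(\log7)/w .
\]
Let $K\to\infty$ and then $\varepsilon\to0$.

\medskip\noindent\textbf{Upper bound.} Given all the delays, only slots reached
by a cluster can be nonzero. A cluster of size $z$ delivers one of at most
$1+\min\{k,z\}$ values. The mean cluster size is $1/g(1)$. As in
Lemma~\ref{lem:info}, Fano's and Jensen's inequalities give
\[
R(M)\le M\,g(1)\log\big(1+\min\{k,1/g(1)\}\big).
\]
With \eqref{eq:g}, this matches both lower bounds.
\end{proof}

\section{Discussion}
Neither a band limit nor an adversary is needed for a continuous time channel to
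have finite capacity. Independent delays and pairwise interference can do it
together, if they act over many hops. For cascades of identical hops with jitter
$O(M)$, Theorem~\ref{thm:main} says exactly when this happens.

Our bounds do not determine the growth of $R(M)$ in the infinite regime of
Theorem~\ref{thm:main}. For $k=2$ we suspect that it is a power of $\log\log M$,
but we have only the upper bound $O(\sqrt{\log M})$. We also do not know the
limiting rate of the fair-coin {\sf OR} cascade, or a criterion for jitter much
larger than $M$. Finally, our interference rules never create pulses. Media that
add noise or amplify the signal in transit remain to be understood.

\end{document}
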